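# Two-norm Scaling for Product Formulas without Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Brandão proved that, on typical inputs, the cost of simulating a $k$-local Hamiltonian by a product formula is set by a local 2-norm of its coefficients. Their bound grows exponentially with $k$. We remove the locality assumption. Let $H$ be a real combination of $\Gamma$ distinct Pauli strings, in any order, with coefficient vector $a$. The Suzuki formula of fixed order $\ell$ reaches normalized Frobenius error $\epsilon$ at time $t$ in
$$O\big((1+|a|_2t/\epsilon)^{3/2+1/(2\ell)}\log^{\ell+1}\Gamma\big)$$
steps, so the dependence on $k$ becomes polynomial. The price is a global norm and larger exponents. Both are unavoidable for bounds that hold for every ordering and have a prefactor subexponential in $k$ and polylogarithmic in $\Gamma$. We also find the optimal exponents when higher moments of the partial sums of $H$ are bounded. Finally, with $\tilde O(k\Gamma)$ ancillas, a superposition of orderings simulates $H$ on all inputs using $\tilde O(k\Gamma(1+|a|_2t))$ gates, with polylogarithmic dependence on $1/\epsilon$.

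## I. Introduction

A product formula approximates $e^{iHt}$, for $H=\sum_{\gamma=1}^\Gamma H_\gamma$, by exponentials of the individual terms. Its cost is the number $G$ of exponentials. For $k$-local Hamiltonians, the commutator theory of Childs, Su, Tran, Wiebe and Zhu [2] gives $G\approx\Gamma\|H\|_{(local),1}t$ at high order. Here $\|H\|_{(local),1}$ is the largest sum of term norms at one site.

Chen and Brandão [1] showed that typical inputs are much cheaper. Let $b_S$ be the sum of the norms of the terms with support $S$, and put
$$\|H\|_{(global),2}^2=\sum_Sb_S^2,\qquad \|H\|_{(local),2}^2=\max_i\sum_{S\ni i}b_S^2 .$$
Their main theorem says that the $\ell$-th order Suzuki formula has error at most $\epsilon$ in the normalized Schatten $p$-norm with
$$G=O_{k,\ell}\Big(\Gamma\,p^{(k-1)/2}\|H\|_{(local),2}\,t\,\big(p^{k/2}\|H\|_{(global),2}\,t/\epsilon\big)^{1/\ell}\Big).\tag{1.1}$$
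The proof rests on hypercontractivity, so the bound is exponential in $k$ even at $p=2$. It therefore says little about long Pauli strings. Such strings arise when one expands a general matrix or encodes large local dimensions in qubits.

Other analyses leave this case open. The average-case bounds of Zhao, Zhou, Shaw, Li and Childs [3] allow arbitrary terms, but add commutator norms linearly. For a general Pauli sum $\sum_\gamma a_\gamma P_\gamma$, their first-order bound gives $O(|a|_1|a|_2t^2/\epsilon)$ steps, and $|a|_1$ can be as large as $\sqrt\Gamma\,|a|_2$. Later results use entanglement of the evolving state [5], random coefficients [6], or geometric locality [7]. The formulas of [8] have polylogarithmic overhead in the precision, but their cost for general Hamiltonians still contains the 1-norm. The randomized method qDRIFT [9] needs no locality and is quadratic in $t$.

This paper shows that 2-norm scaling needs only orthogonality of the terms, and determines the exponents that replace those of (1.1).

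### A. Summary of Results

All spaces are finite-dimensional and all Schatten norms are normalized:
$$\|X\|_s=(\operatorname{Tr}|X|^s/\operatorname{Tr}\mathbb 1)^{1/s},\qquad s>0 .$$
The operator norm is $\|X\|$, and $|a|_s$ is the usual $\ell_s$ norm of a coefficient vector. We assume $\Gamma\ge2$ and $t>0$. Pauli terms are non-identity strings with real coefficients.

The first-order formula is $S_1(\tau)=e^{i\tau H_\Gamma}\cdots e^{i\tau H_1}$. The second-order formula $S_2(\tau)$ is $S_1(\tau/2)$ followed by the same factors in reverse order. Suzuki's recursion [4] is
$$S_{2j}(\tau)=S_{2j-2}(\alpha_j\tau)^2\,S_{2j-2}((1-4\alpha_j)\tau)\,S_{2j-2}(\alpha_j\tau)^2,\qquad \alpha_j=\frac1{4-4^{1/(2j-1)}} .$$
Let $\ell$ be $1$ or even. Then $S_\ell(\tau)$ agrees with $e^{iH\tau}$ through order $\tau^\ell$. It consists of $\Upsilon$ stages, where $\Upsilon=1$ for $\ell=1$ and $\Upsilon=2\cdot5^{\ell/2-1}$ otherwise. Each stage runs through the terms forwards or backwards, with a common weight of modulus at most one. Thus $r$ steps cost $G=\Upsilon\Gamma r$. Throughout,
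$$\Delta=S_\ell(t/r)^r-e^{iHt},\qquad A=2\,\ell!\,\Upsilon^2\big(\lceil\log_2(\Upsilon\Gamma)\rceil+1\big)^{\ell+1}=O_\ell(\log^{\ell+1}\Gamma).$$

#### 1. Suzuki formulas

**Theorem I.1 (Trotter error without locality).** Let $H_1,\dots,H_\Gamma$ be Hermitian matrices, in any order, with $\operatorname{Tr}[H_\gamma H_{\gamma'}]=0$ for $\gamma\ne\gamma'$. For $2\le p<\infty$ and $0<\epsilon\le1$,
$$r\ge A\Big(1+4\|H\|_2\,t\,(2/\epsilon)^{p/2}\Big)^{\frac32+\frac1{2\ell}}\quad\text{ensures}\quad\|\Delta\|_p\le\epsilon .$$

For distinct Pauli strings of weight at most $k$ on $n$ qubits,
$$\|H\|_2=|a|_2\le\|H\|_{(global),2}\le\sqrt n\,\|H\|_{(local),2},\qquad\log\Gamma\le k\log(3n+1).$$
The step count is therefore polynomial in $k$. At $p=2$, when $\|H\|_{(local),2}t\geq 1$ and $1/\epsilon$ are polynomial in $n$, it improves on (1.1) once $k$ exceeds a constant multiple of $\log n$. For fixed $k$ and $p$, (1.1) remains the better bound.

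If $\mathbb E|\psi\rangle\langle\psi|$ is maximally mixed, then $\mathbb E\|\Delta\psi\|^2=\|\Delta\|_2^2$. Markov's inequality gives the following.

**Corollary I.2 (Typical inputs).** In the setting of Theorem I.1, draw $\psi$ uniformly from an orthonormal basis, or from any 1-design. For $0<\delta\le1$,
$$r\ge A\Big(1+\frac{8\|H\|_2\,t}{\epsilon\sqrt\delta}\Big)^{\frac32+\frac1{2\ell}}\quad\text{ensures}\quad\Pr(\|\Delta\psi\|\ge\epsilon)\le\delta .$$

The exponent tends to $3/2$ at high order, whereas the time exponent in (1.1) tends to $1$. This loss cannot be avoided.

**Proposition I.3 (Optimality).** Fix $\ell$ and $x,y\ge0$. Suppose that
$$r\ge2^{o(k)}\operatorname{polylog}(\Gamma)\,(1+\|H\|_2t)^x\epsilon^{-y}$$
ensures $\|\Delta\|_2\le\epsilon$ for every $k$ and every ordered sum of distinct Pauli strings of weight at most $k$. Then $x,y\ge\frac32+\frac1{2\ell}$. Moreover, the bound of Theorem I.1 cannot be multiplied by any positive power of $\|H\|_{(local),2}/\|H\|_{(global),2}$.

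Theorem III.1 is more general. It uses $q$-th moments of the partial sums of $H$, and its time exponent falls from $\frac32+\frac1{2\ell}$ at $q=2$ to $1+\frac1\ell$ at $q=\ell+1$. These exponents are also optimal.

#### 2. Superposed orderings

The lower bound concerns a formula with a fixed ordering. With ancillas, one can run a superposition of orderings. The cost then becomes linear in time, and the guarantee covers every input.

**Theorem I.4 (All inputs, with ancillas).** Let $H=\sum_\gamma a_\gamma P_\gamma$, where the strings have weight at most $k$, and let $0<\epsilon\le1$. Put $r=\lceil2|a|_2t\rceil$. There is a circuit $\mathcal C$ with
$$k\Gamma r\operatorname{polylog}(k\Gamma r/\epsilon)$$
one- and two-qubit gates and $k\Gamma\operatorname{polylog}(k\Gamma r/\epsilon)$ ancillas such that, for every unit vector $\psi$,
$$\big\|\mathcal C(|0\rangle\otimes\psi)-|0\rangle\otimes e^{iHt}\psi\big\|\le\epsilon .$$
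The implied constants are absolute.

The factor $k$ is the usual gate cost of one Pauli exponential. Up to logarithms, this count is below (1.1) whenever $p^{k-1}\ge n$ and $\|H\|_2t\geq\epsilon$, even at fixed $k$. For all-to-all $k$-local models with fixed $k$, uniform strengths and $|a|_2^2=O(n)$, it is $\tilde O(n^{k+1/2}t)$ for $t\geq1$. The all-input bound of [2] for these models is about $n^{(3k-1)/2}t$. In [1], the all-input scaling $n^{k+1/2}t$ is obtained for Gaussian random coefficients.

| Method | Inputs | General cost | Example |
|---|---|---|---|
| Suzuki [2] | all | $\Gamma\Vert H\Vert_{(local),1}t$ | $\Gamma^{3/2}t$ |
| Qubitization [10] (ancillas) | all | $\Gamma\lvert a\rvert_1t$ | $\Gamma^{3/2}t$ |
| qDRIFT [9] (randomized) | all | $\lvert a\rvert_1^2t^2$ | $\Gamma t^2$ |
| Suzuki [1] | typical | $2^{\Theta(k)}\Gamma\Vert H\Vert_{(local),2}t$ | $2^{\Theta(n)}\Gamma t$ |
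| Suzuki, Theorem I.1 | typical | $\Gamma(\lvert a\rvert_2t)^{3/2}$ | $\Gamma t^{3/2}$ |
| Theorem I.4 (ancillas) | all | $\Gamma\lvert a\rvert_2t$ | $\Gamma t$ |

*Table I. Costs at constant accuracy and $|a|_2t\ge1$. Logarithms, the factor $k$ per exponential, and exponents $O(1/\ell)$ are dropped. The example has strings of weight $\Theta(n)$ and coefficients $\pm\Gamma^{-1/2}$.*

### B. Proof ingredients

#### 1. Schatten exponents below one

A product of $j$ operators with bounded 2-norms has bounded $2/j$-quasi-norm. We therefore measure the $j$-th order Taylor remainder of a product formula in that quasi-norm. Halving the list of terms gives a recursion that loses only logarithms, and unitarity closes the recursion.

The halving is the classical Rademacher–Menshov device. Christ and Kiselev used such decompositions for ordered multilinear expressions [11]. Lyons and Yang used them for iterated sums of orthogonal series [12], and Defant and Junge proved noncommutative maximal inequalities of this type [13].

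#### 2. Conservation of energy

The one-step bound allows a large error on a small subspace. Over $r$ steps, that subspace could appear in $r$ different positions. However, a state of energy at most $\Omega$ explores only about $\Omega t$ dimensions in time $t$, however large $r$ is. This time–bandwidth count, familiar from Landau and Pollak [14], lowers the exponent from $2$ to $\frac32+\frac1{2\ell}$.

#### 3. An exact average over orderings

We write $e^{iH\tau}$ as a linear combination of randomly ordered products, with total weight $e^{O(\tau^2|a|_2^2)}$. Random orderings of product formulas were studied in [15], and merging two Taylor terms into one rotation appears in [16]. The implementation uses oblivious amplitude amplification [17], coherent sorting of times [18], and routing of qubits by sorting networks [19].

### C. Discussion

Locality has two roles in (1.1). It bounds high moments, and it makes most terms commute. Neither is needed for a step count polynomial in the 2-norm, although Proposition I.3 shows that something is lost with each.

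Several questions remain. The lower bound chooses the Hamiltonian and its ordering for each $r$, so a well-chosen fixed ordering might have a smaller exponent. The power of $\log\Gamma$ is not optimized. Theorem I.4 uses many ancillas, and we do not know whether its global 2-norm can be replaced by the local one.

## II. Preliminary: Schatten Quasi-norms and 2-Variation

**Fact II.1** ([20]). For positive exponents with $1/s=1/s_1+1/s_2$, we have $\|XY\|_s\le\|X\|_{s_1}\|Y\|_{s_2}$. For $0<s\le1$, we have $\|X+Y\|_s^s\le\|X\|_s^s+\|Y\|_s^s$.

Fix $2\le q<\infty$. For integers $j\ge1$ define
$$\Phi_j(X)=\|X\|_{q/j}^{2/j}.$$
This functional is unchanged by adjoints and by multiplication with unitaries. It has three further properties.

- **(P1)** For $j\ge2$, $\Phi_j$ is subadditive. If $q\ge j$, it is a norm raised to the power $2/j\le1$. If $q<j$, it is the subadditive functional $\|\cdot\|_{q/j}^{q/j}$ raised to the power $2/q\le1$.
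- **(P2)** By Hölder's inequality, $\Phi_{i+j}(XY)\le\Phi_i(X)^{i/(i+j)}\Phi_j(Y)^{j/(i+j)}$.
- **(P3)** If $K$ is Hermitian and $|f(x)|\le|x|^j/j!$ on $\mathbb R$, then $\Phi_j(f(K))\le(j!)^{-2/j}\|K\|_q^2$.

The *2-variation* of a list of matrices is
$$V_q(K_1,\dots,K_J)=\max_{\mathcal P}\Big(\sum_{I\in\mathcal P}\Big\|\sum_{j\in I}K_j\Big\|_q^2\Big)^{1/2},$$
where $\mathcal P$ ranges over partitions of $\{1,\dots,J\}$ into intervals. It is a norm on lists, and it is unchanged by reversal or by padding with zeros. Its square is superadditive under concatenation.

Write $V_q=V_q(H_1,\dots,H_\Gamma)$. The trivial partition gives $\|H\|_q\le V_q$.

**Proposition II.2 (Estimates for the variation).**

(a) For orthogonal terms, $V_2=\|H\|_2$.

(b) For distinct Pauli strings, $V_q\le|a|_{q'}$, where $q'=q/(q-1)$.

(c) For distinct Pauli strings of weight at most $k$, $V_q\le(q-1)^{k/2}|a|_2$.

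*Proof.* Part (a) is the Pythagorean theorem. Interpolation between $q=2$ and $q=\infty$ gives the Hausdorff–Young inequality $\|\sum_\gamma c_\gamma P_\gamma\|_q\le|c|_{q'}$. Applying it to each interval and using $q'\le2$ proves (b). Part (c) follows from (a) and the hypercontractive inequality $\|F\|_q\le(q-1)^{k/2}\|F\|_2$ for $k$-local $F$ [21]. ∎

## III. Hamiltonians without Locality

This section proves the main result in its general form. Put
$$m=\ell+1,\qquad\kappa=1+\frac{\ell+1}{\ell\,\min(q,\ell+1)} .$$

**Theorem III.1 (Trotter error from $q$ moments).** Let $H_1,\dots,H_\Gamma$ be arbitrary Hermitian matrices, and let $0<\epsilon\le1$.

(a) If $2\le p<\infty$ and $2\le q\le pm$, then
$$r\ge A\big(1+4V_qt\,(2/\epsilon)^{p/q}\big)^\kappa\quad\text{ensures}\quad\|\Delta\|_p\le\epsilon .$$

(b) If $2\le q\le m$ and $0<\delta\le1$, then
$$r\ge A\,\epsilon^{-1/\ell}\big(\ln(e/\epsilon)+4V_qt\,\delta^{-1/q}\big)^\kappa$$
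ensures $\|\Delta\psi\|\le\epsilon$ for all unit vectors $\psi$ in a subspace of relative dimension at least $1-\delta$.

Theorem I.1 is part (a) at $q=2$, by Proposition II.2(a). At the other end, $q=pm$, the step count has the familiar form $(V_qt)^{1+1/\ell}\epsilon^{-1/\ell}$. Part (b) shows that the precision dependence $\epsilon^{-1/\ell}$ survives at $q=2$, up to a logarithm, outside an exceptional subspace.

### A. An instructive example

Let $u=|+\rangle^{\otimes n}$ and $N=2^n$. The operator $K=\sqrt N\,uu^\dagger$ is a sum of $N$ distinct Pauli strings (here including the identity), each with coefficient $N^{-1/2}$. It satisfies
$$\|K\|_2=1,\qquad\|K^j\|_2=N^{(j-1)/2},\qquad\|K^j\|_{2/j}=1 .$$
Without locality, then, Taylor terms can be enormous in the Frobenius norm. They are enormous only on a small subspace, and the quasi-norm records this. We pass to a norm only at the end, when unitarity caps the error on that subspace at $2$.

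### B. Bounds on one step

**Lemma III.2 (Ordered products).** Let $K_1,\dots,K_J$ be Hermitian, with $J\le2^L$ and $v=V_q(K_1,\dots,K_J)$. Let $U=e^{iK_J}\cdots e^{iK_1}$. Let $R_j$ be $U$ minus its Taylor terms of total degree less than $j$. Then
$$\|U-\mathbb 1\|_q\le(L+1)v,\qquad\Phi_j(R_j)\le(j-1)!\,(L+1)^jv^2\quad(j\ge2).$$

*Proof.* Pad the list with zeros to length $2^L$. For a dyadic interval $I$, let $U_I$ be the ordered product over $I$. Let $\Theta_j(I)$ be its homogeneous Taylor term of degree $j$, and put $R_j(I)=U_I-\sum_{i<j}\Theta_i(I)$.

Let $w(I)$ be the squared 2-variation of the list restricted to $I$. Then $\Phi_1(\Theta_1(I))\le w(I)$. By superadditivity, the values of $w$ on any one dyadic level below $I$ sum to at most $w(I)$.

Split $I$ into halves, so that $U_I=U_{I_2}U_{I_1}$. Multiplying the two expansions gives
$$\Theta_j(I)=\Theta_j(I_2)+\Theta_j(I_1)+\sum_{i=1}^{j-1}\Theta_i(I_2)\,\Theta_{j-i}(I_1),\tag{3.1}$$
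$$R_j(I)=R_j(I_2)\,U_{I_1}+R_j(I_1)+\sum_{i=1}^{j-1}\Theta_i(I_2)\,R_{j-i}(I_1).\tag{3.2}$$
If $I$ is a single index, (P3) bounds both $\Phi_j(\Theta_j(I))$ and $\Phi_j(R_j(I))$ by $(j!)^{-2/j}w(I)$.

*Orders one and two.* Let $\rho$ be the least constant such that $\|R_1(I)\|_q\le\rho\sqrt{w(I)}$ for all dyadic $I$. It is finite, because $w(I)=0$ forces $U_I=\mathbb 1$.

For $j=2$, the cross term in (3.2) satisfies
$$\Phi_2\big(\Theta_1(I_2)R_1(I_1)\big)\le\rho\sqrt{w(I_1)w(I_2)}\le\tfrac12\rho\,w(I).$$
Apply (P1) and unroll the recursion through at most $L$ levels. This gives
$$\Phi_2(R_2(I))\le\tfrac12(1+L\rho)\,w(I).\tag{3.3}$$
Since $U_I$ is unitary and $\Theta_1(I)$ is anti-Hermitian,
$$R_1(I)^\dagger R_1(I)=2\cdot\mathbb 1-U_I-U_I^\dagger=-R_2(I)-R_2(I)^\dagger .$$
Taking $q/2$-norms yields $\|R_1(I)\|_q^2\le2\Phi_2(R_2(I))$. Together with (3.3), this gives $\rho^2\le1+L\rho$. Hence $\rho\le L+1$, which is the first claim.

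*Higher orders.* Let $\beta_j$ be the least constant such that $\Phi_j(\Theta_j(I))$ and $\Phi_j(R_j(I))$ are at most $\beta_jw(I)$ for all dyadic $I$. By (3.1), the bound (3.3) holds for $\Theta_2$ with $1$ in place of $\rho$. Hence $\beta_1,\beta_2\le(L+1)^2$.

For $j\ge3$, (P2) bounds $\Phi_j$ of each cross term in (3.1) and (3.2) by $w(I)\max_{i<j}\beta_i$. Unrolling as before gives
$$\beta_j\le1+L(j-1)\max_{i<j}\beta_i .$$
By induction, $\beta_j\le(j-1)!\,(L+1)^j$. ∎

**Proposition III.3 (One step).** For every $\tau>0$,
$$\|S_\ell(\tau)-e^{iH\tau}\|_{q/m}\le(\sqrt A\,V_q\tau)^m .$$

*Proof.* Apply Lemma III.2 to the $\Upsilon\Gamma$ exponents of $S_\ell(\tau)$. Their list is a sum of $\Upsilon$ zero-padded lists, one for each stage, so $v\le\Upsilon V_q\tau$.

The Taylor terms of $S_\ell(\tau)$ and $e^{iH\tau}$ agree below degree $m$. Their difference is therefore the difference of the two remainders. By (P1) and (P3), with $L=\lceil\log_2(\Upsilon\Gamma)\rceil$,
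$$\Phi_m\big(S_\ell(\tau)-e^{iH\tau}\big)\le\ell!\,(L+1)^m\Upsilon^2V_q^2\tau^2+\|H\|_q^2\tau^2\le AV_q^2\tau^2 .\qquad∎$$

### C. Bounds on many steps

Write $\operatorname{rk}X$ for the rank of $X$ divided by the dimension.

**Lemma III.4 (Accumulation of errors).** Let $0<s\le1$, $0<\xi\le1$, $\delta_0>0$ and $T\ge\ln(e/\xi)$. Suppose that at most a fraction $\delta_0$ of the eigenvalues of $H$ lie outside $[-T/t,T/t]$. Let $S$ be unitary, and suppose that $E=S-e^{iHt/r}$ satisfies
$$\|E\|_s^s\le\delta_0\min\Big(\frac{\eta^s}T,\ \frac Tr\Big),\qquad\text{where }\eta=\frac{\xi T}r .\tag{3.4}$$
Then $S^r-e^{iHt}=X+Y$ with $\operatorname{rk}X\le10\delta_0$ and $\|Y\|_1\le2\xi\delta_0$.

*Proof.* Let $\tau=t/r$, and let $\Pi_0$ be the spectral projector of $H$ onto $[-T/t,T/t]$. The operator $(S^r-e^{iHt})(\mathbb 1-\Pi_0)$ has $\operatorname{rk}\le\delta_0$, and we put it in $X$. Telescoping the rest gives
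$$(S^r-e^{iHt})\Pi_0=\sum_{j=0}^{r-1}S^{r-1-j}\,E\,e^{iHj\tau}\,\Pi_0 .\tag{3.5}$$

Use the singular value decomposition to write $E=E_>+E_\le$, where $E_>$ keeps the singular values above $\eta$. By (3.4) and $\|E\|\le2$,
$$\operatorname{rk}E_>\le\eta^{-s}\|E\|_s^s\le\frac{\delta_0}T,\qquad\|E_\le\|_1\le\eta^{1-s}\|E\|_s^s\le\frac{\xi\delta_0}r,\qquad\|E_>\|_1\le2\|E\|_s^s\le\frac{2\delta_0T}r .$$
The contribution of $E_\le$ to (3.5) has 1-norm at most $\xi\delta_0$. We put it in $Y$.

In the contribution of $E_>$, replace $e^{iHj\tau}$ by its Taylor polynomial of degree less than $d=\lceil e^2T\rceil$. Since $T\ge1$, we have $d\le9T$. On the range of $\Pi_0$, each replacement has operator-norm error at most
$$T^d/d!\le(eT/d)^d\le e^{-7T}.$$
The total change has 1-norm at most $2\delta_0Te^{-7T}\le\delta_0e^{-T}\le\xi\delta_0$. We put it in $Y$ as well.

What remains is
$$\sum_{h=0}^{d-1}\Big(\sum_{j=0}^{r-1}\frac{(ij\tau)^h}{h!}S^{r-1-j}\Big)E_>H^h\,\Pi_0 .$$
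Its normalized rank is at most $d\cdot\operatorname{rk}E_>\le9\delta_0$. Adding it to $X$ completes the proof. ∎

### D. Proof of Theorem III.1

*The case $q\le m$.* Let $s=q/m$. Suppose that $\xi\in(0,1]$, $\delta_0$ and $T$ satisfy
$$T\ge\ln(e/\xi),\qquad V_qt\le\delta_0^{1/q}T,\qquad r\ge A\,T^\kappa\xi^{-1/\ell}.\tag{3.6}$$
We check the hypotheses of Lemma III.4 for $S=S_\ell(t/r)$. The spectral condition follows from $\|H\|_q\le V_q$ and Markov's inequality. Proposition III.3 gives
$$\|E\|_s^s\le\delta_0(\sqrt A\,T/r)^q .$$

Since $q\ge2$ and $r\ge AT$, we have $(\sqrt AT/r)^q\le AT^2/r^2\le T/r$. The other required inequality, $(\sqrt AT/r)^q\le\eta^s/T$, is equivalent to
$$(r/T)^\ell\ge A^{m/2}\,T^{m/q}/\xi .$$
This follows from (3.6), because $\ell(\kappa-1)=m/q$ and $m/2\le\ell$. Hence $\Delta=X+Y$ as in Lemma III.4.

For part (a), take
$$\xi=1,\qquad\delta_0=(\epsilon/2)^p/16,\qquad T=1+4V_qt\,(2/\epsilon)^{p/q}.$$
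These satisfy (3.6), since $16^{1/q}\le4$. Let $Q$ project onto $\ker X$, so that $\Delta Q=YQ$. Using $\|\Delta\|\le2$,
$$\|\Delta\|_1\le\|\Delta(\mathbb 1-Q)\|_1+\|YQ\|_1\le22\delta_0,\qquad\|\Delta\|_p^p\le2^{p-1}\|\Delta\|_1\le\epsilon^p .$$

For part (b), take $\xi=\epsilon$, $\delta_0=\delta/16$ and $T=\ln(e/\epsilon)+4V_qt\,\delta^{-1/q}$. At most a fraction $2\delta_0$ of the singular values of $Y$ exceed $\epsilon$. Intersect $\ker X$ with the span of the remaining right singular vectors of $Y$. This subspace has relative codimension at most $12\delta_0\le\delta$, and $\Delta$ has norm at most $\epsilon$ on it.

*The case $m<q\le pm$ of part (a).* Now $s=q/m$ lies in $(1,p]$, so the triangle inequality is available. With $T$ as in part (a), the hypothesis reads $r^\ell\ge A^\ell T^m$. Telescoping and Proposition III.3 give
$$\|\Delta\|_s\le r\big(\sqrt A\,V_qt/r\big)^m\le A^{m/2}r^{-\ell}T^m(\epsilon/2)^{p/s}\le(\epsilon/2)^{p/s}.$$
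Therefore $\|\Delta\|_p^p\le2^{p-s}\|\Delta\|_s^s\le\epsilon^p$. ∎

## IV. Optimality for Formulas of Every Order

The example is a particle that circles a ring once. At one point of the ring it meets strong terms that cancel in the Hamiltonian but not in the product formula. These terms have low rank, so they add little to $V_q$. Yet every state of the ring passes through them.

**Proposition IV.1 (Lower bound).** Fix $\ell$ and $q\ge2$. There are constants $c,C,r_0>0$ with the following property. For all $t>0$ and all integers $r\ge r_0$ and $b\ge0$, there is an ordered sum of at most $5\cdot2^br$ distinct Pauli strings, of weight at most $b+\log_2r+2$, such that
$$V_qt\le C\,2^{-b/q}\,r^{1/\kappa}\qquad\text{and}\qquad\|\Delta\|_p\ge\frac{c\,2^{-b/p}}{\ln r}\quad\text{for all }p\ge1 .$$

### A. Terms that cancel

**Lemma IV.2.** For each $\ell$ there are real multiples $M_1,\dots,M_4$ of one-qubit Pauli matrices, with $\sum_gM_g=0$, whose product formula satisfies
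$$S_\ell(\theta)=\mathbb 1+i\theta^mB+O(\theta^{m+1}).$$
Here $B$ is Hermitian with eigenvalues $\pm\omega$ for some $\omega>0$.

*Proof.* Take the list $(\sigma^z,\mu\sigma^x,-\sigma^z,-\mu\sigma^x)$. The formula has order $\ell$, is unitary, and has determinant one. So the expansion holds with a Hermitian traceless $B$, which is a polynomial in $\mu$. It suffices to show that the linear coefficient of this polynomial is nonzero.

To first order in $\mu$,
$$S_1(\theta)=\mathbb 1+i\mu\theta\,(\sigma^x\cos2\theta+\sigma^y\sin2\theta-\sigma^x).$$
This settles $\ell=1$. Reversing the order flips the sign of $\sigma^y$, so to first order
$$S_2(\theta)=\mathbb 1+i\mu\theta(\cos\theta-1)\sigma^x .$$
For even $\ell$, write $S_\ell(\theta)=\prod_\nu S_2(c_\nu\theta)$. The linear coefficient of $B$ is $(-1)^{\ell/2}\sigma^x/\ell!$ times
$$\sum_\nu c_\nu^m=\prod_{j=2}^{\ell/2}\big(4\alpha_j^m+(1-4\alpha_j)^m\big)=\prod_{j=2}^{\ell/2}\alpha_j^m\big(4-4^{m/(2j-1)}\big).$$
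No factor vanishes, since $2j-1<m$. ∎

### B. Proof of Proposition IV.1

*Construction.* Rescale so that $t=1$. If $q<m$, let $N$ be the least power of two with $N\ge r^{1/\kappa}$. If $q\ge m$, let $N=1$. Since $\kappa>1$, the ratio $N/r$ decays as a power of $r$. Set
$$\zeta=\frac1{4\omega(1+\ln r)},\qquad\varphi=\frac{\zeta N}r,\qquad\theta=\varphi^{1/m},\qquad\lambda=r\theta .$$

On $\log_2N$ qubits, let $D=2\pi\operatorname{diag}(0,1,\dots,N-1)$. Let $u$ be the uniform superposition and $\Pi=uu^\dagger$. With one more qubit, define
$$K_0=D\otimes\mathbb 1,\qquad K_g=\lambda\,\Pi\otimes M_g\quad(g=1,\dots,4).$$
Add five control qubits and $b$ trigger qubits, and put
$$H=\sum_{g=0}^4K_g\otimes\sigma^z_g\otimes|0^b\rangle\langle0^b|,$$
where $\sigma^z_g$ acts on the $g$-th control qubit.

Expand each of the five summands in Pauli strings, and list the strings summand by summand. All the strings have distinct supports, and their number and weights obey the stated bounds. Strings within one summand commute, so the product formula equals the one for the five summands.

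*The variation.* The Pauli coefficients of $D$ have 1-norm at most $2\pi N$. The coefficients of $\Pi$ and of $|0^b\rangle\langle0^b|$ have $q'$-norms $N^{-1/q}$ and $2^{-b/q}$. For large $r$, both choices of $N$ give
$$\lambda N^{-1/q}\le r^{\ell/m}N^{1/m-1/q}\le r^{1/\kappa}.$$
By Proposition II.2(b), $V_q=O\big(2^{-b/q}(N+\lambda N^{-1/q})\big)=O(2^{-b/q}r^{1/\kappa})$.

*One step.* Restrict to the invariant sector in which all control and trigger qubits are $|0\rangle$. It has relative dimension $2^{-b-5}$. The terms there are $K_0,\dots,K_4$, and they sum to $K_0$. Until the last paragraph of the proof, norms are normalized within this $2N$-dimensional sector.

Let $U=e^{iK_0/r}$, $S=S_\ell(1/r)$ and $\chi=2\pi N/r$. Both $\theta$ and $\chi/\theta$ tend to zero as $r\to\infty$. Expand $S-U$ in monomials of the $K_g$.

- Monomials of degree at most $\ell$ cancel, and so do those containing only $K_0$.
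- The monomials of degree $m$ without $K_0$ sum to $i\varphi\,\Pi\otimes B$.
- Every other monomial contains $\Pi$, so it has rank at most two. Their operator norms sum to $O(\theta^\ell\chi+\theta^{m+1})$.

Put $\tilde S=Ue^{i\varphi\Pi\otimes B}$. Then $\tilde S-U-i\varphi\,\Pi\otimes B$ has rank at most two and operator norm $O(\varphi\chi+\varphi^2)$. Consequently
$$\|S^r-\tilde S^r\|_1\le r\|S-\tilde S\|_1=O\Big(\frac{r\varphi}N\Big(\frac\chi\theta+\theta\Big)\Big)=o(\zeta).\tag{4.1}$$

*Many steps.* Work in an eigenspace of $B$. Put $z=e^{\pm i\varphi\omega}-1$, so that $\varphi\omega/2\le|z|\le\varphi\omega$. Let $u_j=e^{-iDj/r}u$, and let $F$ be the $N\times r$ matrix with columns $u_0,\dots,u_{r-1}$. Since $N\le r$, summing geometric series gives $FF^\dagger=(r/N)\mathbb 1$.

Let $\Lambda$ be the strictly lower triangular part of $F^\dagger F$. Expanding the product,
$$U^{-r}\tilde S^r=(\mathbb 1+zu_{r-1}u_{r-1}^\dagger)\cdots(\mathbb 1+zu_0u_0^\dagger)=\mathbb 1+zF(\mathbb 1-z\Lambda)^{-1}F^\dagger .$$
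For $j\ne j'$, another geometric sum gives
$$|u_j^\dagger u_{j'}|\le\frac r{2N\operatorname{dist}(j-j',r\mathbb Z)} .$$
The absolute row and column sums of $\Lambda$ are thus at most $(r/N)(1+\ln r)$. By the Schur test, $\|z\Lambda\|\le1/4$. It follows that
$$U^{-r}\tilde S^r-\mathbb 1=\frac{zr}N(\mathbb 1+Z)\qquad\text{with }\|Z\|\le\tfrac13 .$$
Every singular value of $\tilde S^r-U^r$ is therefore at least $\omega\zeta/3$.

By (4.1), the error in the sector has 1-norm at least $\omega\zeta/4$ for large $r$. Its $p$-norm is no smaller. On the full space, $\|\Delta\|_p\ge2^{-(b+5)/p}\omega\zeta/4$, which proves the proposition. ∎

### C. Proof of Proposition I.3

We treat all the exponents of Theorem III.1(a) together. Suppose that
$$r\ge2^{o(k)}\operatorname{polylog}(\Gamma)\,(1+V_qt)^x\epsilon^{-y}$$
always ensures $\|\Delta\|_p\le\epsilon$. Apply this to Proposition IV.1, with $\epsilon$ equal to half the lower bound there. The displayed condition must then fail. When $b=O(\log r)$, its prefactor is $r^{o(1)}$.

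- For $b=0$, the right side is at most $r^{x/\kappa+o(1)}$. Hence $x\ge\kappa$.
- For $b=\lceil(q/\kappa)\log_2r\rceil$, we have $V_qt=O(1)$, and the right side is at most $r^{yq/(p\kappa)+o(1)}$. Hence $y\ge p\kappa/q$.

These are the exponents of Theorem III.1(a). The case $p=q=2$ is the first claim.

For the second claim, take $q=2$ and $b=\lceil\log_2r\rceil$, and place $2^b$ copies of the example on disjoint qubits. Then
$$\|H\|_2t=\|H\|_{(global),2}\,t\le Cr^{1/\kappa},\qquad\frac{\|H\|_{(local),2}}{\|H\|_{(global),2}}\le2^{-b/2}\le r^{-1/2}.$$
Consider the sectors in which exactly one copy has its triggers at $0^b$, and that copy also has its controls at zero. Their total relative dimension is $2^{-5}(1-2^{-b})^{2^b-1}\ge2^{-5}/e$. The other copies act trivially there, so $\|\Delta\|_p=\Omega(1/\ln r)$.

At an accuracy of this order, Theorem I.1 asks for at most $r^{1+o(1)}$ steps. A positive power of the ratio above would bring this below $r$, which is a contradiction. ∎

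## V. Superposed Orderings

This section proves Theorem I.4. Absorb the sign of $a_\gamma$ into $P_\gamma$, and put $\theta_\gamma=|a_\gamma|t/r$. The choice of $r$ gives $\sum_\gamma\theta_\gamma^2\le1/4$.

### A. An exact average

Give each term a label $j_\gamma\ge1$, with gates and weights as follows.

- Label $1$ contributes the single gate $e^{i\arctan(\theta_\gamma)P_\gamma}$ and has weight $c_\gamma(1)=\sqrt{1+\theta_\gamma^2}$.
- Label $j\ge2$ contributes $j$ copies of the gate $iP_\gamma=e^{i\pi P_\gamma/2}$ and has weight $c_\gamma(j)=\theta_\gamma^j/j!$.

Let $z_\gamma=\sum_jc_\gamma(j)$. Draw the labels independently with probabilities $c_\gamma(j)/z_\gamma$. Let $W$ be the product of all the resulting gates in a uniformly random order.

**Lemma V.1.** We have $e^{iHt/r}=\mathcal Z\,\mathbb E W$, where $\mathcal Z=\prod_\gamma z_\gamma<2$.

*Proof.* A label-1 gate times its weight equals $\mathbb 1+i\theta_\gamma P_\gamma$. Expand all such factors. Deleting identity factors from a uniformly ordered list leaves the rest uniformly ordered. Thus
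$$\mathcal Z\,\mathbb EW=\sum_{n_1,\dots,n_\Gamma\ge0}\ \prod_\gamma\frac{(i\theta_\gamma)^{n_\gamma}}{n_\gamma!}\ \mathbb E\big[\text{uniformly random word with }n_\gamma\text{ copies of each }P_\gamma\big],$$
and the series converges absolutely.

A given word of length $h=\sum_\gamma n_\gamma$ has probability $\prod_\gamma n_\gamma!/h!$. Its total coefficient is therefore $\prod_\gamma(i\theta_\gamma)^{n_\gamma}/h!$, which is its coefficient in $\exp(i\sum_\gamma\theta_\gamma P_\gamma)$.

Finally, $z_\gamma=\sqrt{1+\theta_\gamma^2}+e^{\theta_\gamma}-1-\theta_\gamma\le1+2\theta_\gamma^2$. Hence $\mathcal Z\le e^{1/2}<2$. ∎

### B. Applying a stored list of gates

**Lemma V.2.** Let $M$ be a power of two. Suppose that registers hold $M$ records, each describing a Pauli rotation by an $h$-bit angle and at most $k$ address–letter pairs. Suppose that the addresses lie in a block of $kM$ qubits. Then the rotations can be applied in the listed order, controlled on the registers, with $kM\operatorname{poly}(h,\log(2kM))$ gates. All workspace is returned to zero.

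*Proof.* For $M>1$, treat the two halves of the list in turn. Each half mentions at most $kM/2$ addresses. For each half, do the following.

1. Compute a permutation of the block that moves these addresses into the first $kM/2$ positions, and a copy of the half-list with the new addresses. To do so, sort the mentioned addresses together with $1,\dots,kM$ to mark the used positions. Rank the marked and unmarked positions by prefix sums, pass each rank to the equal addresses next to it, and undo the sort. This is a classical circuit of size $kM\operatorname{poly}(h,\log(2kM))$, which we run reversibly.
2. Apply the permutation to the qubits by a sorting network keyed on their destinations, using controlled swaps [19].
3. Apply the relabelled half-list recursively to the first $kM/2$ qubits.
4. Undo steps 2 and 1. All comparison bits depend only on the records, so the workspace is restored.

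For $M=1$, the same sorting aligns the letters with the $k$ qubits. Controlled basis changes, a parity computation and a rotation by the stored angle then apply the gate.

The cost obeys $C(M)\le2C(M/2)+kM\operatorname{poly}(h,\log(2kM))$, which gives the claim. ∎

### C. Proof of Theorem I.4

Fix a small $\xi>0$. Cap each label at $j_*$, and order the gates by independent uniform $h$-bit keys, breaking ties by index. A label exceeds the cap with probability at most $\Gamma2^{-j_*}$. Two keys collide with probability at most $(\Gamma j_*)^22^{-h}$, and the order is uniform when none do. Also round all angles to $h$ bits. With $j_*,h=O(\log(\Gamma/\xi))$, the resulting random unitary $W'$ satisfies $\|\mathbb EW'-\mathbb EW\|\le\xi$.

Prepare the labels and keys in superposition, with amplitudes equal to the square roots of their probabilities. This state is a product over $\gamma$, so it costs $\Gamma\operatorname{poly}(j_*,h)$ gates.

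Compute the $\Gamma j_*$ gate records, giving unused records angle zero, and sort them reversibly by key. The Hamiltonian acts on at most $k\Gamma$ qubits, so Lemma V.2 applies the sorted list after padding. Then undo the sort, the records and the preparation.

The block of this unitary in which all ancillas are zero is $\mathbb EW'$. A rotation on one extra ancilla multiplies the block by $\mathcal Z/2<1$. By Lemma V.1, the new block $\mathcal B$ satisfies
$$\|\mathcal B-\tfrac12e^{iHt/r}\|\le\xi .$$

Oblivious amplitude amplification [17] uses this unitary or its inverse three times, with two reflections about the zero state of the ancillas. It produces a unitary whose block is $3\mathcal B-4\mathcal B\mathcal B^\dagger\mathcal B$. This block is within $O(\xi)$ of the unitary $e^{iHt/r}$. The circuit therefore maps $|0\rangle\otimes\psi$ to within $O(\sqrt\xi)$ of $|0\rangle\otimes e^{iHt/r}\psi$.

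Repeat the circuit $r$ times with the same ancillas, and take $\xi$ to be a small constant multiple of $(\epsilon/r)^2$. The errors sum to at most $\epsilon$. Each repetition uses $k\Gamma\operatorname{polylog}(k\Gamma r/\epsilon)$ gates and at most that many ancillas. ∎

## References

1. C.-F. Chen and F. G. S. L. Brandão, *Average-case speedup for product formulas*, arXiv:2111.05324.
2. A. M. Childs, Y. Su, M. C. Tran, N. Wiebe and S. Zhu, *Theory of Trotter error with commutator scaling*, Phys. Rev. X 11, 011020 (2021).
3. Q. Zhao, Y. Zhou, A. F. Shaw, T. Li and A. M. Childs, *Hamiltonian simulation with random inputs*, Phys. Rev. Lett. 129, 270502 (2022).
4. M. Suzuki, *General theory of fractal path integrals with applications to many-body theories and statistical physics*, J. Math. Phys. 32, 400 (1991).
5. Q. Zhao, Y. Zhou and A. M. Childs, *Entanglement accelerates quantum simulation*, arXiv:2406.02379.
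6. Y. Chen, J. Helsen and M. Ozols, *Trotter error and gate complexity of the SYK and sparse SYK models*, arXiv:2502.18420.
7. Z. Liu, Z.-Y. Wei, M. Foss-Feig, A. V. Gorshkov and A. M. Childs, *Ordering-aware theory of Trotter error*, arXiv:2610.03672.
8. K. Murota, J. W. Dai and B. Koczor, *Product formulae with exponentially improved overhead*, arXiv:2611.37887.
9. E. Campbell, *Random compiler for fast Hamiltonian simulation*, Phys. Rev. Lett. 123, 070503 (2019).
10. G. H. Low and I. L. Chuang, *Hamiltonian simulation by qubitization*, Quantum 3, 163 (2019).
11. M. Christ and A. Kiselev, *Maximal functions associated to filtrations*, J. Funct. Anal. 179, 409 (2001).
12. T. Lyons and D. Yang, *The partial sum process of orthogonal expansions as geometric rough process with Fourier series as an example*, J. Funct. Anal. 265, 3067 (2013).
13. A. Defant and M. Junge, *Maximal theorems of Menchoff–Rademacher type in non-commutative $L_q$-spaces*, J. Funct. Anal. 206, 322 (2004).
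14. H. J. Landau and H. O. Pollak, *Prolate spheroidal wave functions, Fourier analysis and uncertainty III*, Bell Syst. Tech. J. 41, 1295 (1962).
15. A. M. Childs, A. Ostrander and Y. Su, *Faster quantum simulation by randomization*, Quantum 3, 182 (2019).
16. K. Wan, M. Berta and E. T. Campbell, *Randomized quantum algorithm for statistical phase estimation*, Phys. Rev. Lett. 129, 030503 (2022).
17. D. W. Berry, A. M. Childs, R. Cleve, R. Kothari and R. D. Somma, *Simulating Hamiltonian dynamics with a truncated Taylor series*, Phys. Rev. Lett. 114, 090502 (2015).
18. M. Kieferová, A. Scherer and D. W. Berry, *Simulating the dynamics of time-dependent Hamiltonians with a truncated Dyson series*, Phys. Rev. A 99, 042314 (2019).
19. R. Beals et al., *Efficient distributed quantum computing*, Proc. R. Soc. A 469, 20120686 (2013).
20. T. Fack and H. Kosaki, *Generalized $s$-numbers of $\tau$-measurable operators*, Pacific J. Math. 123, 269 (1986).
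21. A. Montanaro and T. J. Osborne, *Quantum Boolean functions*, Chicago J. Theor. Comput. Sci. 2010, Article 1.
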